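# A Three-Halves Law for Unanimous One-Bit Fusion in Binary Relay Trees with Node and Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary hypothesis testing on a balanced binary relay tree with $N$ identical, conditionally independent, noisy binary sensors. Each transmission is lost independently with a fixed probability $p<1/2$. For the likelihood-ratio rule analyzed by Zhang, Chong, Pezeshki, Moran, and Howard, the error probability averaged over the failures then decays only polynomially in $N$. We study instead the error probability $P_N(\omega)$ given the failure pattern $\omega$, conditioned on the fusion center receiving data. We show that the same rule gives $\log P_N(\omega)^{-1}\ge N^{\gamma}$ with probability tending to one, for some $\gamma>0$. As $p\uparrow 1/2$, the supremum of such $\gamma$ is

$$\frac{\pi}{6\cdot 3^{1/4}\ln 2}\,(1-2p)^{3/2}+O\big((1-2p)^2\big).$$

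We prove a matching lower bound on the error of every one-bit strategy that is fixed before the failures occur and never overrules unanimous sensors, even if its rules are node-dependent and randomized. Within this class, neither the power $3/2$ nor the constant can be improved. With three-symbol messages, the best exponent of such strategies has order $1-2p$.

## I. Introduction

Consider $N$ sensors at the leaves of a tree, each holding a noisy bit about which of two hypotheses is true. Every relay compresses what it hears into one short message, and a fusion center at the root decides. How fast the error probability $P_N$ can vanish depends on the shape of the tree.

When all sensors report directly to the fusion center, the decay is exponential in $N$. It remains exponential in trees of bounded height [1], for which Tay, Tsitsiklis, and Win [2] analyzed the effect of failures.

The balanced binary relay tree, whose height is $\log N$, behaves differently. Gubner, Chong, and Scharf [3] proved that its error vanishes when every relay applies the unit-threshold likelihood-ratio (LR) test. Zhang *et al.* [4] found the rate $\log P_N^{-1}=\Theta(\sqrt N)$, which survives if only the sensors can fail [5]. Kanoria and Montanari [6] showed that no one-bit strategy gives exponential decay.

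The work closest to ours is that of Zhang, Chong, Pezeshki, Moran, and Howard [7], who allow failures at every level $k$, with non-increasing probabilities $p_k$. They find that the LR rule keeps the rate $\sqrt N$ exactly when $\log p_k^{-1}=\Omega(2^{k/2})$. For a network of identical components, where $p_k\equiv p$, their conclusion is $\log P_N^{-1}=o(\sqrt N)$. Their recursion in fact gives only polynomial decay in this case (Proposition 2).

However, $P_N$ is an average over failure patterns, and rare patterns dominate it. If failures are permanent, the user of the network faces a single pattern $\omega$ and an error probability $P_N(\omega)$. How small is $P_N(\omega)$ for a typical pattern, and how much can be gained by changing the fusion rules?

In this paper, we answer both questions to leading order near $p=1/2$, where the fusion center becomes disconnected from the sensors. We compare the LR rule with all strategies that are fixed in advance and *unanimous*, meaning that the decision agrees with the sensors whenever they all agree. Put $\epsilon=1-2p$, and measure performance by the exponent $\gamma$ in $\log P_N(\omega)^{-1}\ge N^\gamma$, required with probability tending to one.

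- The LR rule has a positive exponent for every $p<1/2$. As $\epsilon\to0$, this exponent is asymptotic to $c\,\epsilon^{3/2}$, where $c=\pi/(6\cdot3^{1/4}\ln2)\approx0.574$ (Theorem 1 and Corollary 1).
- No unanimous one-bit strategy has an exponent above $c\,\epsilon^{3/2}+O(\epsilon^2)$ (Theorem 2).
- With three symbols, the best unanimous exponent has order $\epsilon$ (Theorem 3).

About $Z=N^{\log(1+\epsilon)}$ sensors remain connected, and the square-root law would suggest a rate $\sqrt Z$. Under the LR rule, the power of $Z$ instead tends to zero like $0.398\sqrt\epsilon$.

Our proofs study a recursion built from sums and minima. When the two operations are chosen by independent coin flips, such a recursion describes the distance in the series-parallel graph of Hambly and Jordan [8], also called Pemantle's min-plus tree. Auffinger and Cable [9] solved the critical case by comparison with explicit distributions. Chen, Derrida, Duquesne, and Shi [10] showed that a small bias $\delta$ toward sums gives a growth rate asymptotic to $\sqrt{\pi^2\delta/6}$; see also [11]. We borrow the comparison method, and $\pi^2/6$ appears here for the same reason. In our setting, sums and minima are equally frequent under the LR rule, so the growth comes from a second-order term. Our lower bound must also control two dual recursions under an arbitrary assignment of operations to nodes.

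The corresponding minimax recursions on random trees, which have no sums, were studied by Martin and Stasiński [12]. Our treatment of unequal subtrees follows the derivative method of Moore and Shannon [13] and Boppana [14].

Throughout, $\log$ is the binary logarithm, and

$$\phi(x)=x(1-x),\quad \lambda(x)=\ln\frac{x}{1-x},\quad \zeta=\frac{\pi^2}{6},\quad c_0=(6\sqrt3)^{-1/2},\quad c_*=c_0\sqrt\zeta=\frac{\pi}{6\cdot3^{1/4}}.$$

In expansions in $\epsilon$, the constants in $O(\cdot)$ are absolute, and "small $\epsilon$" means below an absolute threshold. Limits in $N$ are taken with all other parameters fixed.

## II. Problem Formulation

We use the model of [7] with a constant failure probability. The tree has height $h$, and its $N=2^h$ sensors form level 0. Given the hypothesis, the sensor bits are independent. A bit equals 1 with probability $\alpha_0$ under $H_0$ and equals 0 with probability $\beta_0$ under $H_1$. We assume $\alpha_0,\beta_0>0$ and $\alpha_0+\beta_0<1$.

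A node *has data* if it is a sensor or receives at least one message. Nodes with data transmit, with sensors sending their bits, and all other nodes are silent. Each node other than the root suffers a *local failure*, of the node itself or of its outgoing link, with probability $p\in(0,1/2)$. Its message is then lost. Local failures are independent of each other, of the hypothesis, and of the bits. Together they form the *failure pattern* $\omega$. Whenever we consider a quantity attached to a node, $\mathbb P$ is conditioned on that node having data.

Let $q_k$ be the unconditional probability that a node at level $k$ is not heard by its parent. Then $q_0=p$ and $q_{k+1}=p+(1-p)q_k^2$. With $q=p/(1-p)$, we have $0\le q-q_{k+1}\le 2p(q-q_k)$. Hence

$$\epsilon_k:=\frac{1-q_k}{1+q_k}\ \downarrow\ \epsilon=1-2p$$

geometrically fast. Given that a node at level $k+1$ has data, it hears both children with probability $\epsilon_k$, and only a specified child with probability $(1-\epsilon_k)/2$. The patterns below the children that it hears are independent, and each has its own conditional law.

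An *$m$-symbol strategy* gives each relay a rule that maps its received messages to one of $m$ symbols, and gives the fusion center a decision rule. A rule may depend on the position of the node, on which of its children it hears, and on $N,p,\alpha_0,\beta_0$. It has no other knowledge of $\omega$.

A strategy is *unanimous* if, for every $\omega$ in which the fusion center has data, the decision is $i$ whenever all sensors hold the bit $i$. In other words, the network makes no error when all its sensors are correct. A *randomized* unanimous strategy is a random choice among deterministic ones, independent of everything else. This covers both private and shared randomness. A deterministic strategy is *level-uniform* if all nodes of a level use the same rule.

**Proposition 1.** *In a deterministic unanimous one-bit strategy, the outputs of the relays can be relabeled so that the following holds. Every nonleaf node forwards a lone message, and on two messages it applies AND, applies OR, or copies a fixed child.*

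*Proof.* Let $\Sigma_v^i$ be the set of symbols that node $v$ can emit when all sensors hold $i$. Suppose that a symbol lies in both $\Sigma_v^0$ and $\Sigma_v^1$. Let the path from $v$ to the root work, and let all siblings along this path fail. The fusion center then makes the same decision in both situations, contradicting unanimity. We can therefore relabel so that $\Sigma_v^i=\{i\}$. This determines each rule except on the inputs $(0,1)$ and $(1,0)$, and the four completions are those listed. ∎

Let $\alpha(\omega)$ and $\beta(\omega)$ be the Type I and Type II error probabilities of a node given $\omega$. At the fusion center, put $P_N(\omega)=\alpha(\omega)+\beta(\omega)$. This is within a constant factor of the Bayesian error for any positive priors. The *typical exponent* of a sequence of strategies, one for each height, is

$$\sup\big\{\gamma\ge0:\ \mathbb P\big(\log P_N(\omega)^{-1}\ge N^\gamma\big)\to1\big\},$$

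with $\sup\emptyset=0$. We write $\gamma_{\rm LR}(p)$ for the typical exponent of the LR rule, and $\gamma_m(p)$ for the supremum over unanimous $m$-symbol strategies, randomized ones included.

If $Z$ sensors are connected to the root, unanimity gives $P_N(\omega)\ge\alpha_0^Z$. Since $\mathbb EZ=\prod_{k<h}(1+\epsilon_k)=\Theta((1+\epsilon)^h)$, Markov's inequality yields

$$\gamma_{\rm LR}(p)\le\gamma_2(p)\le\gamma_3(p)\le\log(1+\epsilon).\tag{1}$$

## III. Evolution of the Averaged and Conditional Error Probabilities

Let $\alpha_k$ and $\beta_k$ be the averages of $\alpha(\omega)$ and $\beta(\omega)$ at level $k$. Under the LR rule of [7], a node at level $k+1$ forwards a lone message. On two messages, it applies OR if $\alpha_k\le\beta_k$ and AND otherwise. Setting $s_k=1$ in the first case and $s_k=-1$ in the second, we have

$$\alpha_{k+1}=\alpha_k+s_k\epsilon_k\phi(\alpha_k),\qquad \beta_{k+1}=\beta_k-s_k\epsilon_k\phi(\beta_k).\tag{2}$$

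**Proposition 2.** *Under the LR rule, $\alpha_k$ and $\beta_k$ are both $\Theta((1-\epsilon^2)^{k/2})$ as $k\to\infty$. Moreover, there is a level $k_0$ such that $s_{k_0+2j+1}=-s_{k_0+2j}$ for all $j\ge0$.*

See Appendix A for the proof. Thus the averaged error decays polynomially in $N$. The steps above $k_0$ split into pairs, each consisting of one AND and one OR in some order. We call $k$ a *starting level* if $k\ge k_0$, $k-k_0$ is even, and $\epsilon_k\le\epsilon+\epsilon^3$.

We next follow the whole distribution of the error. For a node at level $k$, let

$$F_k(y)=\mathbb P\big(\log\alpha(\omega)^{-1}\le y\big),\qquad y\ge0.$$

By Markov's inequality, for each fixed $y$,

$$F_k(y)\le2^y\alpha_k\to0.\tag{3}$$

Suppose that two children are heard and have values $a_i=\log\alpha(\omega)^{-1}$. Then AND produces $a_1+a_2$, and OR produces at least $\min(a_1,a_2)-1$. Accordingly, define

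$$\mathsf S_\tau F=(1-\tau)F+\tau\,F*F,\qquad \mathsf M_\tau F=F+\tau\phi(F),$$

where $(F*F)(y)=\int_{[0,y]}F(y-x)\,dF(x)$. Over a pair of steps, the unit losses add up to at most 2. Hence, at a starting level,

$$F_{k+2}(y)\le\widetilde F(y+2),\qquad \widetilde F=\mathsf M_{\tau'}\mathsf S_\tau F_k\ \text{ or }\ \mathsf S_\tau\mathsf M_{\tau'}F_k,\tag{4}$$

according to the order of the pair, with $\{\tau,\tau'\}=\{\epsilon_k,\epsilon_{k+1}\}$. For a single step of either kind,

$$F_{k+1}(y)\le2F_k(y+1).\tag{5}$$

Since (4) allows both orders, (3)–(5) hold equally for the Type II error. It therefore suffices to treat the Type I error.

The following growth criterion will be used for all $p$, and again for three-symbol messages.

**Proposition 3.** *Let $D_j:[0,\infty)\to[0,5]$, $j\ge0$, be non-decreasing functions. Let $\eta,\rho\in(0,1)$, and let $n$ be an integer with $5\rho^n\le\eta$. Suppose that $D_0(8n)\le\eta$ and that, for all $j$ and $y\ge0$,*

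$$D_j(y/2+1)\le\eta\quad\Longrightarrow\quad D_{j+1}(y)\le\rho D_j(y+2).$$

*Then $D_j(2^{\gamma j})\to0$ for every $\gamma<\log(3/2)/n$.*

*Proof.* Suppose that $D_j(t)\le\eta$ with $t\ge8n$. Induction on $i\le t/2$ gives first

$$D_{j+i}(t-2i)\le\rho^i\eta,\tag{6}$$

and then $D_{j+i}(2t-4i)\le5\rho^i$. Taking $i=n$ gives $D_{j+n}(3t/2)\le\eta$. Hence $D_{ln}(8n(3/2)^l)\le\eta$ for all $l\ge0$. For a large index $J$, take $l=\lfloor(J-\sqrt J)/n\rfloor$ and apply (6) to the remaining $J-ln$ steps. ∎

For the sharp constant we need a more precise comparison. Put

$$\mu=2\sqrt{\epsilon/\zeta},\qquad w_0=\frac12-\frac1{2\sqrt3}-\frac{c_0}2\approx0.056,\qquad W_t(y)=w_0+(y/t)^\mu .$$

**Proposition 4.** *Suppose that $\epsilon$ is small, $k$ is a starting level, and $(2/t)^\mu\le\epsilon^3$. If $F_k\le W_t$ on $[0,\infty)$, then $F_{k+2}\le W_{t'}$ on $[0,\infty)$ for some $t'>t$ with*

$$\ln(t'/t)\ge2c_*\epsilon^{3/2}-O(\epsilon^2).$$

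Appendix B contains the proof.

## IV. Error Probability Bounds and Typical Decay Rates

We first bound the error of the LR rule from above. We then bound the error of every unanimous one-bit strategy from below, and finally examine the role of the alphabet.

### A. Upper Bounds for the Likelihood-Ratio Rule

**Theorem 1.** *For every $p\in(0,1/2)$,*

$$\gamma_{\rm LR}(p)\ge\frac{\log(3/2)}{2\lceil2\epsilon^{-2}\ln(160\epsilon^{-2})\rceil}>0 .$$

*Moreover, for small $\epsilon$,*

$$\gamma_{\rm LR}(p)\ge\frac{c_*}{\ln2}\,\epsilon^{3/2}-O(\epsilon^2).$$

*Proof.* We have $(F*F)(y)\le2F(y/2)F(y)$ and $\mathsf M_{\tau'}F\le(1+\tau')F$. Also $(1+\tau')(1-\tau)\to1-\epsilon^2$ as $k\to\infty$. Thus (4) gives, at all sufficiently high starting levels,

$$F_{k+2}(y)\le\Big(1-\tfrac34\epsilon^2+8F_k(y/2+1)\Big)F_k(y+2).$$

Apply Proposition 3 to $D_j=F_{k+2j}$, with $\eta=\epsilon^2/32$, $\rho=1-\epsilon^2/2$, and $n=\lceil2\epsilon^{-2}\ln(160\epsilon^{-2})\rceil$. By (3), the initial condition holds if $k$ is large. A leftover level is handled by (5). This proves the first bound.

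For the second, fix $t$ with $(2/t)^\mu\le\epsilon^3$. By (3), there is a starting level $k$ with $F_k(t)\le w_0$, and then $F_k\le W_t$. Apply Proposition 4 repeatedly, stopping at the starting level $k'$ above which there remain $\lfloor\sqrt h\rfloor$ pairs and at most one further step. We obtain $F_{k'}\le W_{t'}$, where

$$\ln t'\ge\big(c_*\epsilon^{3/2}-O(\epsilon^2)\big)h-o(h).$$

In particular, $F_{k'}(y_0)\le w_0+1/8<1/4$ at $y_0=8^{-1/\mu}t'$.

The remaining pairs drive this probability to zero. Put $x=F_k(y+2)$ and use $F*F\le F^2$ in (4). If $x\le1/4$ and $\epsilon$ is small, then

$$F_{k+2}(y)\le x-\epsilon^2x(1-x)(1-2x)+O(\epsilon^3x)\le(1-\epsilon^2/4)x .$$

Together with (5), this gives $F_h(y_0-2\sqrt h-1)\le(1-\epsilon^2/4)^{\lfloor\sqrt h\rfloor}\to0$. ∎

### B. Lower Bounds for Unanimous One-Bit Strategies

Fix a deterministic strategy in the form of Proposition 1. Draw the sensor bits under $H_0$, and let $X_v$ be the least number of them that must be changed to make node $v$ output 1. Likewise, draw the bits under $H_1$, and let $Y_v$ be the least number that must be changed to make $v$ output 0.

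At an AND node that hears both children,

$$X_v=X_1+X_2,\qquad Y_v=\min(Y_1,Y_2).$$

At an OR node the operations are exchanged. A node that forwards or copies a child inherits that child's values. Averaging over both the pattern and the bits, define

$$A_v(x)=\mathbb P(X_v\le e^x),\qquad G_v(y)=\mathbb P(Y_v>e^y),\qquad x,y\in\mathbb R.$$

A strategy can make either $X_v$ or $Y_v$ large. We limit the two jointly, in a perturbed log-odds scale. For small $\epsilon$, put

$$\kappa=\sqrt3\,\epsilon,\qquad u=\sqrt{2\kappa/\zeta},\qquad \Phi(x)=\lambda(x)-\kappa\big(x-\tfrac12\big).$$

Let $\Lambda_s(x)=\Phi^{-1}(\Phi(x)+s)$, with $\Lambda_s(0)=0$ and $\Lambda_s(1)=1$. Finally, let

$$\Psi(t)=\begin{cases}t,&t\ge1/4,\\[2pt] \tfrac14e^{4t-1},&t<1/4.\end{cases}$$

This function is positive, increasing, and convex, and $\Psi'=\min(1,4\Psi)$. We say that $v$ has *property $I(C)$* if

$$G_v(y)\le\Lambda_{\Psi(C-u(x+y))}\big(A_v(x)\big)\qquad\text{for all }x,y\in\mathbb R.\tag{7}$$

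**Proposition 5.** *For small $\epsilon$, there is a number $\delta=\frac2{\sqrt3}\epsilon^2+O(\epsilon^{5/2})$, depending only on $\epsilon$, such that the following holds whenever $\epsilon_k\le\epsilon+\epsilon^3$. If both children of a node at level $k+1$ have property $I(C)$, then the node has property $I(C+\delta)$. For level-uniform strategies, the same is true with $\Psi(t)$ replaced by $t$ in (7).*

We prove this in Appendix C. The increment $\delta$ is the same for all four rules of Proposition 1, so the assignment of rules to nodes plays no further role.

**Theorem 2.** *There is an absolute constant $K$ such that the following holds for every $p\in(0,1/2)$ and every $\gamma>\frac{c_*}{\ln2}\epsilon^{3/2}+K\epsilon^2$. Uniformly over all unanimous one-bit strategies, including node-dependent and randomized ones,*

$$\mathbb P\big(\log P_N(\omega)^{-1}\ge N^\gamma\big)\le\tfrac12+o(1).$$

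*For those that are level-uniform, including the LR rule, this probability is $o(1)$.*

*Proof.* Since $P_N(\omega)\ge\alpha_0^N$, the claim is trivial for $\gamma>1$. By enlarging $K$, we may therefore assume that $\epsilon$ is small. We first treat deterministic strategies.

Fix $k_1$ with $\epsilon_{k_1}\le\epsilon+\epsilon^3$, and let $v$ be at level $k_1$. By unanimity, $X_v,Y_v\le2^{k_1}$, so (7) is trivial unless $x,y<k_1\ln2$. Unanimity also gives

$$A_v(x)\ge\mathbb P(X_v=0)\ge\alpha_0^{2^{k_1}},\qquad G_v(y)\le1-\beta_0^{2^{k_1}}.$$

Hence every such $v$ has property $I(C_1)$, in both versions, for some $C_1>0$ depending only on $p,\alpha_0,\beta_0$. By Proposition 5, the root has property $I(C_1+\delta h)$.

Drop the subscript at the root, and take $x=y=(C_1+\delta h+\sqrt h)/(2u)$. Put $n=e^x$. Then $n=N^{\bar\gamma+o(1)}$, where

$$\bar\gamma=\frac{\delta}{2u\ln2}=\frac{c_*}{\ln2}\epsilon^{3/2}+O(\epsilon^2).$$

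We choose $K$ so that the assumption on $\gamma$ implies $\gamma>\bar\gamma$. Since $\Psi(-\sqrt h)\to0$, inequality (7) gives $G(x)\le A(x)+o(1)$. Therefore

$$\max\{\mathbb P(X\le n),\ \mathbb P(Y\le n)\}\ge\tfrac12-o(1).\tag{8}$$

In the level-uniform case, $G(x)\le\Lambda_{-\sqrt h}(A(x))$. Then either $A(x)\ge\Lambda_{\sqrt h/2}(1/2)$ or $G(x)\le\Lambda_{-\sqrt h/2}(1/2)$, so the maximum in (8) is $1-o(1)$.

We return to error probabilities by a standard estimate for Hamming neighborhoods. Fix $\omega$. Each sensor vector with $X\le n$ is obtained from a vector that causes a false alarm by flipping at most $n$ bits. There are at most $(N+1)^n$ choices of these bits. Each flip multiplies the probability of the vector by at most $R=1/\min(\alpha_0,1-\alpha_0)$. Thus

$$\mathbb P(X\le n\mid\omega)\le\big(R(N+1)\big)^n\alpha(\omega).$$

On the event $\mathcal E=\{\log P_N(\omega)^{-1}\ge N^\gamma\}$, the right side tends to zero uniformly. The same argument applies to $Y$. Hence the maximum in (8) is at most $1-\mathbb P(\mathcal E)+o(1)$, which proves both claims for deterministic strategies.

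For a randomized strategy, choose $\gamma'\in(\bar\gamma,\gamma)$. Given $\omega\in\mathcal E$, Markov's inequality shows that the selected deterministic strategy has error at most $2^{-N^{\gamma'}}$ with probability at least $1-2^{N^{\gamma'}-N^\gamma}$. Averaging the deterministic bound for $\gamma'$ completes the proof. ∎

Combining (1) with Theorems 1 and 2 gives our main result.

**Corollary 1.** *As $p\uparrow1/2$, both $\gamma_{\rm LR}(p)$ and $\gamma_2(p)$ equal*

$$\frac{\pi}{6\cdot3^{1/4}\ln2}\,(1-2p)^{3/2}+O\big((1-2p)^2\big),$$

*whatever the values of $\alpha_0,\beta_0>0$ with $\alpha_0+\beta_0<1$. Over the whole range $0<p<1/2$, both lie between two absolute positive multiples of $(1-2p)^{3/2}$.*

The LR rule is designed to minimize the averaged error one level at a time. Corollary 1 shows that near the threshold it is also optimal to leading order for typical patterns, among all unanimous one-bit strategies.

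### C. Discussion on the Message Alphabet

The power $3/2$ is not forced by the failures and unanimity alone. One more symbol restores the order of the upper bound (1).

**Theorem 3.** *For every $p\in(0,1/2)$, we have $\epsilon/30\le\gamma_3(p)\le\log(1+\epsilon)$.*

The proof, in Appendix D, lets each relay send the sign of the sum of its inputs. This rule is familiar from three-level message-passing decoders [15], and quantized sums were used for trees without failures in [6].

## V. Concluding Remarks

With a constant failure probability below $1/2$, the LR rule has a polynomially small averaged error but a stretched-exponentially small typical error. We have found the leading term of its typical exponent at the critical probability, and shown that no unanimous one-bit strategy improves this term.

Several questions remain. We have not determined $\gamma_{\rm LR}(p)$ or $\gamma_2(p)$ exactly for a fixed $p$, nor whether they coincide. For node-dependent strategies, we do not know whether the bound $1/2$ in Theorem 2 can be replaced by zero. That theorem makes no claim about relays that overrule a lone message, stay silent on purpose, or know the failure pattern. Finally, in $M$-ary trees near their critical probability, three-way fusions occur at the same order as the second-order term used here. We therefore expect the same power $3/2$, with a constant that depends on $M$.

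## Appendix A: Proof of Proposition 2

Let $L_k=\alpha_k+\beta_k$. By (2), $L_{k+1}-L_k=-\epsilon_k|\alpha_k-\beta_k|(1-L_k)$, so $L_k\le L_0<1$. Define

$$\ell_k(x)=\ln\frac{1+\epsilon_k(1-x)}{1-\epsilon_kx},\qquad 0\le x\le1.$$

These functions are positive and uniformly bounded, and $\ell_k'\ge\epsilon^2/2$. An OR step raises $\lambda(\alpha_k)$ by $\ell_k(\alpha_k)$ and lowers $\lambda(\beta_k)$ by $\ell_k(1-\beta_k)$. An AND step is symmetric. Hence $\lambda(\alpha_k)+\lambda(\beta_k)$ falls by at least $\epsilon^2(1-L_0)/2$ at every step.

The difference $R_k=\lambda(\alpha_k)-\lambda(\beta_k)$ moves by bounded amounts, upward when $R_k\le0$ and downward otherwise. It is therefore bounded. It follows that $\alpha_k$ and $\beta_k$ vanish geometrically, with $\alpha_k=\Theta(\beta_k)$. By (2), the ratio $\alpha_{k+1}\beta_{k+1}/(\alpha_k\beta_k)$ then differs from $1-\epsilon^2$ by an absolutely summable sequence. This proves the first claim.

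Similarly, with $\Delta=\ln\frac{1+\epsilon}{1-\epsilon}$, the sequence $R_{k+1}-R_k-s_k\Delta$ is absolutely summable. The steps of $R_k$ have size $\Delta+o(1)$ and are directed as above, so eventually $|R_k|\le5\Delta/4$. Thus the partial sums $\sum_{j<k}s_j$ eventually stay in an interval of length less than 3. A walk with steps $\pm1$ that is confined to three consecutive integers visits the middle one at every second step. Take $k_0$ to be the time of such a visit. ∎

## Appendix B: Proof of Proposition 4

For an absolute constant $K_1$ chosen below, define $t'$ by

$$(t/t')^\mu=\theta:=1-4(c_0-K_1\sqrt\epsilon)\epsilon^2 .$$

Then $\ln(t'/t)\ge(1-\theta)/\mu=2c_*\epsilon^{3/2}-O(\epsilon^2)$.

Fix $y\ge0$. We may assume $W_{t'}(y)<1$, since otherwise there is nothing to prove. Write $W=W_t$, $z=y+2$, $r=(z/t)^\mu$, and $w=W(z)=w_0+r$. Since $\mu\le1$,

$$r\le(y/t)^\mu+\epsilon^3,\qquad\text{and so}\qquad w_0+\theta r\le W_{t'}(y)+\epsilon^3.\tag{9}$$

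In particular, $w\le2$ for small $\epsilon$.

Regard $W$ as the distribution function of a measure on $[0,\infty)$ with an atom $w_0$ at zero. The beta integral gives

$$(W*W)(z)=w^2-\chi r^2,\qquad \chi=1-\frac{\Gamma(1+\mu)^2}{\Gamma(1+2\mu)}=\zeta\mu^2+O(\mu^3)=4\epsilon+O(\epsilon^{3/2}).$$

Here we used $(\ln\Gamma)''(1)=\zeta$. Thus $\chi r^2$ is the mass that $dW\otimes dW$ gives to the set $\{z_1,z_2\le z<z_1+z_2\}$. Convolution preserves inequalities between distribution functions, whatever their total masses. We now treat the two orders in (4).

*Case I: $\widetilde F=\mathsf M_{\tau'}\mathsf S_\tau F_k$.* We have

$$\mathsf S_\tau F_k(z)\le \hat w:=w-\tau\phi(w)-\tau\chi r^2\le3.$$

For small $\epsilon$, the map $x\mapsto x+\tau'\phi(x)$ is increasing on $[0,3]$. Hence $\widetilde F(z)\le\hat w+\tau'\phi(\hat w)$.

*Case II: $\widetilde F=\mathsf S_\tau\mathsf M_{\tau'}F_k$.* On $[0,z]$, we have $\mathsf M_{\tau'}F_k\le\widehat W:=W+\tau'\phi(W)$ and $d\widehat W\ge(1-3\tau')\,dW$. Hence

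$$\widetilde F(z)\le\widehat W(z)-\tau\phi(\widehat W(z))-\tau(1-3\tau')^2\chi r^2 .$$

Both $\tau$ and $\tau'$ equal $\epsilon+O(\epsilon^3)$, so the first-order terms cancel. In either case,

$$F_{k+2}(y)\le w-\epsilon^2\big[\phi(w)\phi'(w)+4r^2\big]+O(\epsilon^{5/2}),\tag{10}$$

with an implied constant that does not depend on $K_1$.

Put $d=r-c_0/2$, so that $w=\frac12-\frac1{2\sqrt3}+d$ and $d>-1/2$. Then

$$\phi(w)\phi'(w)=c_0^2-\sqrt3\,d^2+2d^3,\qquad 4r^2=4c_0r-c_0^2+4d^2 .$$

The bracket in (10) therefore equals $4c_0r+(4-\sqrt3+2d)d^2$, which is at least $4c_0r+d^2$. Using (9), we obtain

$$F_{k+2}(y)\le W_{t'}(y)-\epsilon^2\big(4K_1\sqrt\epsilon\,r+d^2\big)+O(\epsilon^{5/2}).$$

If $r\ge c_0/4$, the expression in parentheses is at least $K_1c_0\sqrt\epsilon$. Otherwise it is at least $c_0^2/16$. Choosing $K_1$ large and then $\epsilon$ small gives $F_{k+2}(y)\le W_{t'}(y)$. ∎

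## Appendix C: Proof of Proposition 5

Write $\tau=\epsilon_k$ and $\psi=1/\Phi'=\phi/(1-\kappa\phi)$, so that $\partial_s\Lambda_s=\psi(\Lambda_s)$. For small $\epsilon$, we have on $[0,1]$

$$\psi=(1+O(\epsilon))\phi,\qquad 0\le\psi\le\tfrac13,\qquad|\psi'|\le2,\qquad\psi''\le-1 .$$

The first step is to replace two unequal children by two equal ones. Let

$$T(x_1,x_2)=\frac{1-\tau}2(x_1+x_2)+\tau x_1x_2 ,$$

and define the mean $M=M(x_1,x_2)\in[0,1]$ by $T(M,M)=T(x_1,x_2)$. Note that $T(x,x)=x-\tau\phi(x)$.

**Lemma 1.** *For small $\epsilon$, all $x_1,x_2\in[0,1]$, and all $s\ge0$,*

$$\psi(x_1)\psi(x_2)\le\psi(M)^2,\qquad M(\Lambda_sx_1,\Lambda_sx_2)\le\Lambda_s\big(M(x_1,x_2)\big).$$

*The second inequality also holds for every weighted arithmetic mean in place of $M$.*

*Proof.* Put $\nu(x)=(1-\tau)/2+\tau x$. Then $\nu(x_1)\nu(x_2)=(1-\tau)^2/4+\tau T(x_1,x_2)$. Hence $\ln\nu(M)$ is the average of $\ln\nu(x_1)$ and $\ln\nu(x_2)$.

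As a function of $\ln\nu$, the quantity $V=\psi/\nu$ has second derivative

$$\frac{\nu\psi''}{\tau^2}-\frac{\psi'}\tau+\frac\psi\nu ,$$

which is negative for small $\epsilon$. Therefore

$$\sqrt{V(x_1)V(x_2)}\le\tfrac12\big(V(x_1)+V(x_2)\big)\le V(M).$$

This gives the first inequality.

For $M(s)=M(\Lambda_sx_1,\Lambda_sx_2)$, it also gives

$$M'(s)=\tfrac12\nu(M(s))\big(V(\Lambda_sx_1)+V(\Lambda_sx_2)\big)\le\psi(M(s)).$$

Hence $\Phi(M(s))\le\Phi(M(0))+s$. The cases $M(0)\in\{0,1\}$ are trivial. For an arithmetic mean, $M'\le\psi(M)$ follows directly from the concavity of $\psi$. ∎

Denote the node by $v$ and its children by 1 and 2.

*Case I: $v$ copies a fixed child.* Then $A_v$ and $G_v$ are arithmetic means of the children's functions, with the same weights $(1\pm\tau)/2$. By Lemma 1, $v$ has property $I(C)$, and hence $I(C+\delta)$.

*Case II: $v$ applies AND.* Fix $x$ and $y$. Put $t=C-u(x+y)$ and $\sigma=\Psi'(t)\in(0,1]$. Define

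$$B_i(x')=\Lambda_{-\Psi(C-u(x'+y))}\big(G_i(y)\big),\qquad w_i=B_i(x),\qquad i=1,2.$$

By hypothesis, $A_i\ge B_i$. Each $B_i$ is non-decreasing. It vanishes at $-\infty$, because $G_i(y)\le1-\mathbb P(Y_i=0)<1$. Thus $B_i$ is the distribution function of a variable $\xi_i\in(-\infty,\infty]$, and $e^{\xi_i}$ stochastically dominates $X_i$.

We have $B_i'=u\Psi'\psi(B_i)$. The function $\ln\Psi'$ is 4-Lipschitz, $\Psi'\le1$, and $|\psi'|\le2$. It follows that

$$B_i'(x-s)\le u\sigma\psi(w_i)e^{6us},\qquad s\ge0 .$$

Take $\xi_1$ and $\xi_2$ independent. From the event $\{\xi_1,\xi_2\le x\}$, remove the part on which $e^{\xi_1}+e^{\xi_2}>e^x$. This gives

$$\mathbb P(X_1+X_2\le e^x)\ge w_1w_2-u^2\sigma^2\psi(w_1)\psi(w_2)J(u),$$

where

$$J(u)=\iint_{s_1,s_2>0,\ e^{-s_1}+e^{-s_2}>1}e^{6u(s_1+s_2)}\,ds_1\,ds_2 .$$

The integral converges for $u<1/6$, and $J(0)=\int_0^\infty-\ln(1-e^{-s})\,ds=\zeta$. Hence $J(u)=\zeta+O(u)$.

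Let $w=M(w_1,w_2)$ and $g=\Lambda_{\Psi(t)}(w)$. Note that $G_i(y)=\Lambda_{\Psi(t)}(w_i)$ and $G_v(y)=T(G_1(y),G_2(y))$. Lemma 1 now yields

$$A_v(x)\ge\hat w:=w-\tau\phi(w)-\eta,\qquad G_v(y)\le\hat g:=g-\tau\phi(g),\tag{11}$$

where

$$\eta=\tau u^2\sigma^2J(u)\psi(w)^2=2\sqrt3\,\epsilon^2\sigma^2\phi(w)^2\big(1+O(\sqrt\epsilon)\big).$$

If $w=0$, then $G_v(y)=0$ and there is nothing to prove. Otherwise $w,g,\hat w,\hat g$ all lie in $(0,1)$.

We measure the changes in (11) on the scale $\Phi$. Let

$$E(z)=\Phi(z-\tau\phi(z))-\Phi(z)=\ln\frac{1-\tau+\tau z}{1+\tau z}+\kappa\tau\phi(z).$$

Its derivative is

$$E'(z)=\frac{\tau^2}{(1-\tau+\tau z)(1+\tau z)}+\kappa\tau\phi'(z)=\epsilon^2\big(1+\sqrt3\,\phi'(z)\big)+O(\epsilon^3).$$

Every point of $[\hat w,\hat w+\eta]$ is within $O(\epsilon)\phi(w)$ of $w$, so $\psi=(1+O(\epsilon))\phi(w)$ on this interval. Consequently,

$$\begin{aligned}\Phi(\hat g)-\Phi(\hat w)-\Psi(t)&=E(g)-E(w)+(1+O(\epsilon))\frac{\eta}{\phi(w)}\\&=\epsilon^2Q+O\big(\epsilon^3|g-w|+\epsilon^{5/2}\sigma^2\big),\end{aligned}\tag{12}$$

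where

$$Q=g-w+\sqrt3\big(\phi(g)-\phi(w)\big)+2\sqrt3\,\sigma^2\phi(w).$$

We claim that $Q\le2\sigma/\sqrt3$ and $|g-w|\le\sigma$. If $\sigma=1$, the second bound is clear, and

$$Q=\Big[g-\tfrac12+\sqrt3\,\phi(g)\Big]+\Big[\tfrac12-w+\sqrt3\,\phi(w)\Big]\le\frac2{\sqrt3},$$

because $z+\sqrt3(\frac14-z^2)\le1/\sqrt3$ for all real $z$. If $\sigma<1$, then $\sigma=4\Psi(t)$, and so $0\le g-w\le\Psi(t)/3=\sigma/12$. In this case,

$$Q\le\Big(\frac{1+\sqrt3}{12}+\frac{\sqrt3}2\Big)\sigma<\frac{2\sigma}{\sqrt3}.$$

Now take $\delta=\frac2{\sqrt3}\epsilon^2+K_2\epsilon^{5/2}$, with $K_2$ a large absolute constant. By (12) and the convexity of $\Psi$,

$$\Phi(\hat g)-\Phi(\hat w)\le\Psi(t)+\delta\,\Psi'(t)\le\Psi(t+\delta).$$

Together with (11), this is property $I(C+\delta)$.

*Case III: $v$ applies OR.* Since $\Phi(1-z)=-\Phi(z)$, the inequality $G\le\Lambda_s(A)$ is equivalent to $1-A\le\Lambda_s(1-G)$. Thus (7) is unchanged when $X$ and $Y$ are exchanged, and Case II applies.

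Finally, consider a level-uniform strategy, with $\Psi(t)$ replaced by $t$. The two children have the same laws. Hence Lemma 1 is needed only for $x_1=x_2$, where it holds with equality for all real $s$. We always have $\sigma=1$, and the estimate of $Q$ for $\sigma=1$ does not use the sign of $g-w$. The proof above therefore applies unchanged. ∎

## Appendix D: Proof of Theorem 3

The upper bound is (1). For the lower bound, use the LR rule up to a fixed level $k_1$, and write its outputs 0 and 1 as $-1$ and $+1$. Above this level, each node computes the sign, in $\{-1,0,+1\}$, of the sum of its inputs. Relays send this sign, and the fusion center decides 1 exactly when it is $+1$. The strategy is unanimous.

Under $H_0$ and given $\omega$, let $2^{-a}$ be the probability that the sign at a node is non-negative. Let $2^{-b}$ be the probability that it is $+1$. If both children are heard, the union bound gives

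$$a\ge\min(b_1,\,b_2,\,a_1+a_2)-2,\qquad b\ge\min(b_1+a_2,\,a_1+b_2)-1 .$$

Let $U_k$ and $V_k$ be the distribution functions of $a$ and $b$ at level $k\ge k_1$. With $z=y+2$,

$$U_{k+1}(y)\le(1-\epsilon_k)U_k(z)+2\epsilon_k\big[V_k(z)+U_k(z/2)U_k(z)\big],$$

$$V_{k+1}(y)\le(1-\epsilon_k)V_k(z)+2\epsilon_k\big[V_k(z/2)U_k(z)+U_k(z/2)V_k(z)\big].$$

Hence $D_j=U_{k_1+j}+4V_{k_1+j}$ satisfies

$$D_{j+1}(y)\le\Big(1-\epsilon_{k_1+j}\big[\tfrac12-2D_j(y/2+1)\big]\Big)D_j(y+2).$$

Apply Proposition 3 with $\eta=1/8$, $\rho=1-\epsilon/4$, and $n=\lceil4\epsilon^{-1}\ln40\rceil\le16/\epsilon$. Since $D_0=5F_{k_1}$, the initial condition follows from (3) when $k_1$ is large.

The Type I error at the root is at most $2^{-a}$. Reversing all signs gives the same bound for the Type II error. Therefore $\gamma_3(p)\ge\epsilon\log(3/2)/16\ge\epsilon/30$. ∎
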